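# First-Token Condensation in Wide Mamba Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep Mamba dynamics, the first token is observed to concentrate on very few channels. Existing proofs need dimension two, or a diagonal step-size matrix matched to the signs of the input. We treat dense Gaussian step-size matrices shared across layers, at large width $D$ and discrete depth. For every gate strength and every input, we prove that at each depth $n\ge K\log D$ the first token is concentrated on $O(n^2\log n)$ channels, a number that does not depend on the width. For weak gates we locate the transition sharply. The entropy of the token decreases linearly from $\log D$ and reaches zero, on this scale, at depth
$$n_*=\frac{(1+h\log 2)\log D}{2\sqrt2\,h\sigma},$$
where $\sigma$ is the gate strength and $h$ the residual step. Before that depth, correlations between layers follow an explicit $\operatorname{sech}^2$ law. Condensation differs from convergence to a coordinate vector, which fails with probability at least $1/e-o(1)$. Finally, for gates of vanishing strength and positively correlated prompts, all later tokens follow the moving first token onto the same channels.

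## 1 Introduction

Mamba [GD24] replaces attention with a linear recurrence whose step sizes depend on the input. Each channel has its own step size, so the architecture has a preferred basis. This separates its token dynamics from the rotation-equivariant models commonly studied for attention [GLPR23, KPR24].

Nguyen et al. [N+26] identified a consequence of this basis. According to their Observation 3.1, the first token typically approaches a coordinate vector $\pm e_d$, and the other tokens follow it. They prove the two halves under incompatible assumptions. Beyond dimension two, the first half is proved when row $d$ of the step-size matrix equals $\pm e_d$, with the sign of the input (their Theorem 3.5). The largest channel then amplifies itself. The second half is proved when all rows coincide (their Theorem 3.6), in which case the first token never moves. The subsequent finite-depth theory of Cheng et al. [C+26] also has a stationary first token.

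A generic step-size matrix has neither structure. Each gate reads all channels, and a large channel has no reason to receive a large gate. We ask whether such a matrix still concentrates the first token, after how many layers, and by what mechanism.

### 1.1 Our Contributions

- We prove that dense random gates concentrate the first token on polylogarithmically many channels within $O(\log D)$ layers (Theorem 3.1).
- For weak gates, we determine the critical depth with its constant, the entropy on both sides of it, and the correlations between layers before it (Theorem 3.3).
- We show that this concentration is not caused by stable coordinate vectors (Theorem 3.4).
- We prove first-token attraction in a regime where the first token itself moves and condenses (Theorem 3.5).

**Shared weights are the main difficulty.** The amplitude of a channel is a product of gates. Sums of independent products undergo a freezing transition, as in the random energy model [Der81]. Here the same matrix is applied to a vector that it has itself produced, so the products are dependent. Mean-field theory describes this dependence at bounded depth. Condensation occurs at logarithmic depth, exactly where the law of large numbers behind that theory fails.

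**Our analytical framework.** Gaussian conditioning confines the dependence to $O(n^2)$ parameters. Above the transition, we prove condensation for all possible values of these parameters at once. Below it, we show that they are almost deterministic. The key step there is a lower bound on the mean-field covariance that is uniform in depth. It comes from the complex singularities of softplus.

**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 relates them to reported observations. Appendix A discusses related work. Appendix B contains the proofs.

## 2 Mamba Dynamics with Random Gates

### 2.1 Background: the Normalized S6 Layer

Write $\operatorname{sp}(x)=\log(1+e^x)$ and $\mathcal N(x)=x/|x|$, with $\mathcal N(0)=e_1$. An S6 layer with a skip connection and normalization updates tokens $x_1^n,\dots,x_L^n\in\mathbb S^{D-1}$ by
$$x_l^{n+1}=\mathcal N\Big(x_l^n+h\sum_{j\le l}A_{lj}(\mathbf x^n)\,x_j^n\Big).\tag{1}$$
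The matrix $A_{lj}$ is diagonal, with entries
$$A_{d,lj}=x_l^\top S_{BC}x_j\;\Delta_d(x_j)\exp\Big(-a_d\sum_{k=j+1}^l\Delta_d(x_k)\Big),\qquad \Delta_d(x)=\operatorname{sp}\big((S_\Delta x)_d\big).$$
We fix $h\in(0,1]$. The usual residual connection has $h=1$, and the flow of [N+26] is the limit $h\to0$ with $t=nh$.

We take
$$S_\Delta=\sigma W,\qquad W_{ij}\ \text{independent standard Gaussians},\qquad\sigma>0,$$
with the same $W$ in all layers. RMS normalization produces vectors of length $\sqrt D$, so this corresponds to weights of variance $\sigma^2/D$. The inputs and all other parameters are deterministic. "With high probability" means with probability tending to one as $D\to\infty$.

### 2.2 The First Token

As in [N+26, Theorem 3.5], the symmetric part of $S_{BC}$ is positive definite. We assume that the spectrum of the symmetric part of $hS_{BC}$ lies in a fixed interval $[h_-,h_+]\subset(0,\infty)$. The first token $y^n=x_1^n$ satisfies
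$$y_i^{n+1}\ \propto\ F_{h_n}\big((Wy^n)_i\big)\,y_i^n,\qquad F_s(x)=1+s\operatorname{sp}(\sigma x),\qquad h_n=h\langle y^n,S_{BC}y^n\rangle.\tag{2}$$
Its coordinates keep their signs, so $\langle y^m,y^n\rangle\ge0$ for all $m,n$.

We measure concentration by the mass outside the $r$ largest channels and by the entropy:
$$\operatorname{Tail}_r(y)=\min_{|I|\le r}\sum_{i\notin I}y_i^2,\qquad H(y)=-\sum_iy_i^2\log y_i^2 .$$
A flat vector has entropy $\log D$, and a coordinate vector has entropy $0$.

## 3 Theoretical Results for Wide Mamba Dynamics

### 3.1 The First Token Condenses at Logarithmic Depth

**Theorem 3.1 (Condensation for every gate strength and input).** There is a constant $K=K(\sigma,h_-,h_+)$ with the following property. For all large $D$ and every $y^0\in\mathbb S^{D-1}$, with probability at least $1-D^{-2}$,
$$\operatorname{Tail}_r(y^n)\le\frac{Kn^2\log n}{r}\qquad\text{for all } n\ge K\log D\text{ and } r\ge1 .$$

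At depth $\lceil K\log D\rceil$, therefore, $99\%$ of the squared norm lies on $O(\log^2D\,\log\log D)$ channels.

**Remark 3.2 (Optimality and layer-dependent weights).** The depth is optimal up to a factor $\log\log D$ for all parameters. By (4) below, with high probability every multiplier in the first $\log D$ layers lies in $[1,K\sqrt{\log D}]$. A flat input thus still has $\|y^n\|_\infty=D^{-1/2+o(1)}$ when $n=o(\log D/\log\log D)$.

The theorem also holds if layer $k$ uses $\sum_sc_{k,s}W^{(s)}$, where the $W^{(s)}$ are independent copies of $W$ and the $c_k$ are unit vectors with nonnegative inner products. This includes independent layers. The proof is the same, with the concatenated matrix applied to $c_k\otimes y^k$.

### 3.2 The Transition is Sharp

Put
$$\varepsilon=\frac{h\sigma}{2(1+h\log2)},\qquad n_*=\frac{\log D}{4\sqrt2\,\varepsilon}.$$

**Theorem 3.3 (Freezing transition of the first token).** Let $S_{BC}=I$ and $\|y^0\|_\infty\le D^{-1/2}\log D$. For every $\delta\in(0,1)$ there is $\sigma_0(\delta)>0$ such that, for each fixed $\sigma\le\sigma_0$ and $h\in(0,1]$, the following hold with high probability.

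(i) For all $0\le n\le D^{\delta/3}$,
$$\left|\frac{H(y^n)}{\log D}-\Big(1-\frac n{n_*}\Big)_+\right|\le\delta .$$

(ii) For all $m,n\le(1-\delta)n_*$,
$$\left|\langle y^m,y^n\rangle-\operatorname{sech}^2\frac{\varepsilon(n-m)}{\sqrt2}\right|\le\delta .$$

A uniformly random input satisfies the hypothesis with high probability. Part (ii) shows that the token forgets its direction on the scale of $1/\varepsilon$ layers. It passes through order $\log D$ nearly orthogonal directions before it condenses.

**Proof strategy.** There are four steps.

*Step 1 (mean-field covariance).* We define a deterministic correlation matrix $C$ by a self-consistency equation. For weak gates, $\phi=-\log C$ approximately solves $\phi''=e^{-\phi}$. This gives the $\operatorname{sech}^2$ law and the constant $4\sqrt2$.

*Step 2 (stability and nondegeneracy).* Errors in the self-consistency equation grow at most linearly with depth, and $C$ is bounded below uniformly in depth.

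*Step 3 (below the transition).* We couple all channels to independent mean-field channels until depth $(1-\eta)n_*$, for small $\eta$. The coupling needs only moments of order slightly above one.

*Step 4 (above the transition).* A Gaussian shift along the sum of the early tokens shows that later layers cannot undo the condensation.

### 3.3 Condensation is Not Convergence

Suppose that $y^0$ has no zero coordinate, and let $s_j=\operatorname{sign}y_j^0$. Call channel $j$ *absorbing* if $s_jW_{jj}\ge s_jW_{ij}$ for all $i$.

**Theorem 3.4 (The selected channels are not limit points).**

(i) If $y^n\to\pm e_j$, then $j$ is absorbing. Hence the first token converges to a coordinate vector with probability at most $1-(1-1/D)^D$, which tends to $1-1/e$.

(ii) Fix $\delta\in(0,1)$. With high probability, $(y_j^n)^2\le D^{-\delta/4}$ for every absorbing $j$ and every $n\le D^{1-\delta}$.

### 3.4 All Other Tokens Condense with the First Token

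**Theorem 3.5 (Attraction to a moving first token).** Fix $L$, $h$, $a>0$ and $\gamma>0$. Let $S_{BC}=I$, $a_d=a$ for all $d$, and $\langle x_l^0,x_j^0\rangle\ge\gamma$ for all $l,j$. Let $\sigma=\sigma_D$ and the integer $N=N_D\le D^{1/4}$ satisfy
$$\sigma^2N\to0,\qquad \sigma N/(\log D)^{3/2}\to\infty .$$
For every $\eta>0$ there is $n_1$, independent of $D$, such that with high probability:

(i) $|x_l^n-x_1^n|\le\eta$ for all $l$ and all $n_1\le n\le N$;

(ii) at all but $\eta N$ of the layers $n\le N$, some set of $N^3$ channels carries at least $1-\eta$ of the squared norm of every token.

One may take $\sigma=(\log D)^{-3}$ and $N=\lceil\log^5D\rceil$. The condition on the prompt is the positive angle condition of [N+26, Proposition 3.7], with a margin.

## 4 Relation to Observed Behavior

Massive activations are a few coordinates, often of the first token, that far exceed the others [SCKL24]. Outlier channels have also been reported in Mamba [PA24]. In model (1), the gates alone produce them, without training. By Theorem 3.1, after $O(\log D)$ layers the largest coordinate of the first token exceeds the root mean square coordinate by a factor $\sqrt D/\operatorname{polylog}D$. The largest possible factor is $\sqrt D$.

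The results also bear on how sparsity experiments, such as Figure 2 of [N+26], should be read. A sparse first token need not be near its limit. By Theorem 3.4, the large channels at logarithmic depth are, with high probability, channels to which it cannot converge.

## 5 Conclusion and Limitation

Dense random gates condense the first token at depth of order $\log D$. For weak gates this is a sharp freezing transition with an explicit location and profile.

**Limitation.** We treat Gaussian weights, positive definite $S_{BC}$, and the simplified block of [N+26]. The step $h$ is fixed as $D\to\infty$, so we make no claim about the flow obtained by sending $h\to0$ first. The constant in Theorem 3.3 is exact in the limit $D\to\infty$ followed by $\sigma\to0$. Attraction is proved only in the regime of Theorem 3.5. We do not know whether $n^2\log n$ can be replaced by a constant.

# Appendix

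## A Related Works

**Token dynamics.** The particle picture of attention is developed in [GLPR23], and its causal version in [KPR24]. For Mamba, [V+25] analyzes one-dimensional tokens without normalization. The closest work is [N+26], from which we take the model, the coordinatewise equation for the first token, and sign preservation. The contraction for constant gates used in Theorem 3.5(i) is a version of the positivity arguments in [N+26, C+26].

**Massive activations.** The studies [SCKL24, SCLZ26] examine massive activations in trained Transformers. Outlier channels and channels specialized to the first token in Mamba are studied in [PA24, JZ26]. We derive concentration from the layer recursion with random weights.

**Random replicators.** Equation (2) is a replicator map with nonlinear fitness. Random replicator and Lotka–Volterra systems have been studied by mean-field calculations and simulation [Gal06, AB23], and a changing set of a few dominant species is reported in [MTD24]. Freezing of sums of random exponentials is due to [Der81]. Reducing a self-consistent covariance to a second-order differential equation follows [SCS88].

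**Gaussian conditioning.** Lemma B.1 is the conditioning method of [Bol14, BM11]. The finite-sample theory of [RV18] covers $o(\log D/\log\log D)$ iterations with Lipschitz nonlinearities. We need order $\log D$ iterations of a multiplicative update, up to the depth where averaging fails.

## B Proofs of the Theoretical Results

**Notation.** The letters $K,c$ denote positive constants independent of $D$ and of the depth, and $D$ is large. We write $f_s=\log F_s$, and $g$ is a standard Gaussian vector. Besides standard Gaussian concentration and Chernoff bounds, we use three published results.

- *Pitt* [Pit82]. Increasing events of a Gaussian vector with nonnegative covariances are nonnegatively correlated.
- *Brascamp–Lieb* [BL76]. Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq\kappa I$, where $\kappa>0$, one has $\operatorname{Var}\phi\le\kappa^{-1}\mathbb E|\nabla\phi|^2$.
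- *von Bahr–Esseen* [BE65]. Independent centered variables satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for $1\le p\le2$.

### B.1 Gaussian Conditioning

**Lemma B.1.** Let $v_0,\dots,v_{m-1}$ be unit vectors, $m\le D$, where $v_k$ is a measurable function of $Wv_0,\dots,Wv_{k-1}$. There are orthonormal vectors $q_k$ with $v_k\in\operatorname{span}(q_0,\dots,q_k)$ and the following properties.

- The vector $q_k$ is measurable with respect to $\mathcal F_{k-1}=\sigma(Wq_0,\dots,Wq_{k-1})$.
- Given $\mathcal F_{k-1}$, the restriction of $W$ to $\{q_0,\dots,q_{k-1}\}^\perp$ is standard Gaussian.

In particular, the $Wq_k$ are independent standard Gaussian vectors.

*Proof.* Apply Gram–Schmidt. When $v_k$ lies in the previous span, use the first coordinate vector outside that span instead. By induction, $q_k$ is determined by $\mathcal F_{k-1}$. Given $\mathcal F_{k-1}$, rotation invariance shows that $Wq_k$ and the restriction of $W$ to $\{q_0,\dots,q_k\}^\perp$ are independent and standard Gaussian. ∎

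Take $v_k=y^k$. Let $g_i=((Wq_k)_i)_k$, and let $\theta_k$ be the coordinate vector of $y^k$ in the basis $(q_j)$. The $g_i$ are independent standard Gaussian vectors, and $(Wy^k)_i=\langle g_i,\theta_k\rangle$. By (2),
$$y_i^n\propto y_i^0\,e^{Z_\Theta(g_i)},\qquad Z_\Theta(g)=\sum_{k<n}f_{h_k}(\langle g,\theta_k\rangle),\qquad\Theta=(\theta_k,h_k)_{k<n}.\tag{3}$$
Only the first $n$ coordinates occur here, so at depth $n$ we regard $g_i$ and $\theta_k$ as elements of $\mathbb R^n$. For $n\ge\log D$,
$$\mathbb P\Big(\max_i|g_i|>4\sqrt n\Big)\le De^{-9n/2}\le e^{-3n}.\tag{4}$$

Call a tuple $\Theta$ *admissible* if its vectors are unit vectors with nonnegative inner products and $h_k\in[h_-,h_+]$. The tuple of the trajectory is admissible, but it depends on the $g_i$.

### B.2 Condensation at Logarithmic Depth

We first show that a heavy upper tail of $Z_\Theta$ forces condensation despite this dependence.

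**Lemma B.2 (Uniform freezing).** Let $0<\lambda<\lambda'<2$, $b\ge0$ and $\log D\le n\le D$. Let $\mathcal P$ be a deterministic set of admissible tuples, each satisfying
$$\mathbb P(Z_\Theta(g)>x+1)\ge e^{-\lambda}\big(\mathbb P(Z_\Theta(g)>x)-b\big)\qquad\text{for all }x.\tag{5}$$
Outside an event of probability $2e^{-3n}$, if the tuple of the trajectory lies in $\mathcal P$, then for all $r\ge1$
$$\operatorname{Tail}_r(y^n)\le K\Big(\frac{n^2\log n+bD}{r}\Big)^{2/\lambda'-1},\qquad H(y^n)\le\log(n^2\log n+bD)+K .$$
Here $K$ depends only on $\lambda,\lambda'$ and on upper bounds for $\sigma,h_+$.

*Proof.* Choose a net in $\mathcal P$ that approximates each $\theta_k$ and $h_k$ within $n^{-2}$ and has at most $\exp(Kn^2\log n)$ points. We have $|\partial_xf_s|\le s\sigma$ and $|\partial_sf_s|\le1+\sigma|x|$. Outside the event in (4), passing to a net point therefore changes each $Z_\Theta(g_i)$ by at most $1$, and each tail by a factor at most $e^4$. It suffices to treat the net points.

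Fix one, and put $R=K_1(n^2\log n+bD)$ with $K_1$ large. We may assume that $y^0$ has more than $R$ nonzero coordinates, since otherwise the claim is trivial. For these coordinates define the independent variables $X_i=\log|y_i^0|+Z_\Theta(g_i)$. Let $J(x)=\#\{i:X_i>x\}$ and $M(x)=\mathbb EJ(x)$.

The function $Z_\Theta$ is strictly increasing in the direction $\sum_k\theta_k$, so the $X_i$ have no atoms. Choose $x_0$ with $M(x_0)=R$. Summing (5) gives $M(x-1)\le e^\lambda M(x)+bD$. For $K_1\ge(e^{\lambda'}-e^\lambda)^{-1}$, induction yields $M(x_0-j)\le Re^{\lambda'j}$ for all integers $j\ge0$. By Chernoff's bounds,
$$J(x_0)\ge R/2,\qquad J(x_0-j)\le2Re^{\lambda'j}\quad(j\ge0),$$
except with probability $e^{-R/8}+\sum_j\exp(-Re^{\lambda'j}/3)$. For large $K_1$, the sum of these probabilities over the net is at most $e^{-3n}$.

On the good event, $\sum_ie^{2X_i}\ge Re^{2x_0}/2$. The channels with $X_i\le x_0-j$ contribute at most
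$$\sum_{k\ge j}2Re^{\lambda'(k+1)}e^{2x_0-2k}\le KRe^{2x_0}e^{-(2-\lambda')j}.$$
There are at most $2Re^{\lambda'j}$ other channels. This proves the tail bound.

For the entropy, group the channels by rank, with endpoints $2^jR$. Group $j$ has at most $2^jR$ members and mass at most $K2^{-cj}$. The entropy is at most the entropy of the group index plus the mean logarithm of the group size, which is at most $\log R+K$. ∎

We verify (5) by shifts. Suppose that a vector $v$ and an event $E$ satisfy
$$Z_\Theta(g+v)\ge Z_\Theta(g)+1\quad\text{and}\quad\langle g,v\rangle+|v|^2/2\le\lambda\qquad\text{on }E.$$
Translating the Gaussian density by $v$ gives
$$\mathbb P(Z_\Theta>x+1)\ge e^{-\lambda}\,\mathbb P(\{Z_\Theta>x\}\cap E).\tag{6}$$

**Lemma B.3.** If $n\ge K\log D$, then every admissible tuple satisfies (5) with $\lambda=1/2$ and $b=3/D$.

*Proof.* Let $Q$ be the Gram matrix of the $\theta_k$, and write $\xi_k=\langle g,\theta_k\rangle$. We choose the shift by symmetric matrix scaling [MO68]. Since $Q$ has nonnegative entries and unit diagonal, $\frac12w^\top Qw-\sum_k\log w_k$ has a minimizer in $(0,\infty)^n$. It satisfies $w_k(Qw)_k=1$. For $v=\sum_kw_k\theta_k$ we obtain
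$$\langle v,\theta_k\rangle=1/w_k,\qquad w_k\le1,\qquad|v|^2=n,\qquad\sum_kw_k^2\xi_k^2\le|g|^2 .$$
The last inequality holds because the Gram matrix of the $w_k\theta_k$ is doubly stochastic and so has norm one.

Let $E_1$ be the event that at least $n/2$ of the $\xi_k$ are at least $-2$. By Markov's inequality, $\mathbb P(E_1)\ge19/20$. Let
$$E_2=\{|g|\le4\sqrt n,\ \langle g,v\rangle\le\sqrt{2n\log D}\},$$
so that $\mathbb P(E_2^c)\le2/D$. Both $E_1$ and $\{Z_\Theta>x\}$ are increasing in $\xi$. Pitt's theorem gives
$$\mathbb P(\{Z_\Theta>x\}\cap E_1\cap E_2)\ge\tfrac{19}{20}\mathbb P(Z_\Theta>x)-2/D.$$

Take $g\in E_1\cap E_2$ and $t\in[0,1]$. The point $g+tv$ lies in $E_1$ and has norm at most $5\sqrt n$. At this point, at least $n/4$ indices satisfy both $\xi_k\ge-2$ and $w_k|\xi_k|\le10$. For $x\ge-2$ and $s\in[h_-,h_+]$ we have $f_s'(x)\ge c/(1+|x|)$. Therefore
$$\partial_vZ_\Theta=\sum_k\frac{f'_{h_k}(\xi_k)}{w_k}\ge\frac n4\cdot\frac c{11}=:c_1n .$$
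Apply (6) with the shift $v/(c_1n)$ and the event $E_1\cap E_2$. For $n\ge K\log D$ the exponent is at most $1/4$. Since $\frac{19}{20}e^{-1/4}>e^{-1/2}$, the lemma follows. ∎

**Proof of Theorem 3.1.** For each $n\in[K\log D,\sqrt D]$, apply Lemma B.2 with $\lambda'=1$ to the set of all admissible tuples. The failure probabilities sum to at most $D^{-2}$. For $n>\sqrt D$ the bound is trivial. ∎

### B.3 The Mean-Field Covariance

In this subsection and the next, $S_{BC}=I$, $F=F_h$, $f=f_h$, and $\sigma$ is small. Constants in $O(\cdot)$ are absolute, and $o_\sigma(1)$ tends to zero with $\sigma$ uniformly in $h$ and in the depth. Direct differentiation gives
$$f'(0)=\varepsilon\le\sigma,\qquad0<f'\le4\varepsilon,\qquad|f''|\le4\sigma\varepsilon.\tag{7}$$

Let $Q$ be a correlation matrix indexed by $0,\dots,n-1$, and let $\xi$ be centered Gaussian with covariance $Q$. For $0\le m,m'\le n$, define
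$$z_m=\sum_{k<m}f(\xi_k),\qquad u_m=\frac{e^{z_m}}{\|e^{z_m}\|_{L^2}},\qquad\mathcal T(Q)_{mm'}=\mathbb E\,u_mu_{m'} .$$
This is again a correlation matrix. Its $(m,m')$ entry uses only indices below $\max(m,m')$. Hence there is a unique infinite correlation matrix $C$ with $C=\mathcal T(C)$.

Call $Q$ *short-range* if its entries are nonnegative and its row sums are at most $60/\varepsilon$. For an integer interval $I$, put $V_Q(I)=\varepsilon^2\sum_{j,k\in I}Q_{jk}$. For $\beta\in[0,4]^n$, let $\mathbb E_\beta$ denote expectation under the Gaussian law tilted by $\exp\sum_k\beta_kf(\xi_k)$.

**Lemma B.4 (Tilted laws).** Let $Q$ be short-range.

(a) $\mathbb E_\beta\xi_k^2=O(1)$.

(b) $\operatorname{Var}_\beta\sum_{k\in I}f(\xi_k)=(1+O(\sigma))V_Q(I)$.

(c) If all partial derivatives of $G(\xi)$ are bounded by $B$, then $|\mathbb E_\beta G-\mathbb E_{\beta'}G|=O(B\|\beta-\beta'\|_1)$.

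*Proof.* Write $\xi_k=\langle g,\vartheta_k\rangle$. The tilted law of $g$ has potential $U=|g|^2/2-\sum_k\beta_kf(\xi_k)$. By (7), $\|\nabla^2U-I\|\le960\sigma$.

(a) The identity $\mathbb E_\beta\nabla U=0$ gives $\mathbb E_\beta\xi_k=\sum_jQ_{kj}\beta_j\mathbb E_\beta f'(\xi_j)=O(1)$. Brascamp–Lieb bounds the variance.

(b) By (a) and (7), $f'(\xi_k)-\varepsilon$ has $L^2$ norm $O(\sigma\varepsilon)$. Let $Z=\sum_If(\xi_k)$ and $v=\sum_I\vartheta_k$. Since the entries of $Q$ are nonnegative,
$$\mathbb E_\beta|\nabla Z|^2=(1+O(\sigma))\varepsilon^2|v|^2,\qquad\mathbb E_\beta\partial_vZ=(1+O(\sigma))\varepsilon|v|^2.$$
Brascamp–Lieb gives the upper bound. Integration by parts gives $\operatorname{Cov}_\beta(Z,\partial_vU)=\mathbb E_\beta\partial_vZ$ and $\operatorname{Var}_\beta\partial_vU=\mathbb E_\beta\partial_v^2U=(1+O(\sigma))|v|^2$. Cauchy–Schwarz then gives the lower bound.

(c) Run the Langevin diffusions of the two tilted laws from the same point with the same Brownian motion. The difference $w=\xi-\xi'$ solves
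$$\dot w=-w+Q\big(\beta_kf'(\xi_k)-\beta'_kf'(\xi'_k)\big)_k .$$
Thus $\frac d{dt}\|w\|_1\le-(1-960\sigma)\|w\|_1+240\|\beta-\beta'\|_1$ almost everywhere, and $\|w\|_1=O(\|\beta-\beta'\|_1)$ at all times. By uniform convexity, both diffusions converge to their invariant laws in Wasserstein distance. Let $t\to\infty$. ∎

For $m<m'$, put $\psi(t)=\log\mathbb E\exp(2z_m+t(z_{m'}-z_m))$. Its second derivative is a variance covered by (b), so
$$\log\mathcal T(Q)_{mm'}=\psi(1)-\tfrac12\psi(0)-\tfrac12\psi(2)=-\tfrac12(1+O(\sigma))V_Q([m,m')).\tag{8}$$
The same argument for $t\mapsto\log\mathbb Ee^{tz_m}$ gives
$$\log\mathbb Eu_m^{2p}=2p(p-1)(1+O(\sigma))V_Q([0,m)),\qquad0\le p\le2.\tag{9}$$

**Lemma B.5 (Correlation profile).** Let $\ell=\lceil1/\varepsilon\rceil$. For $d\ge1$,
$$V_C([m,m+d))\ge\max\big(\varepsilon^2,\lfloor d/\ell\rfloor/e\big),\qquad0<C_{m,m+d}\le e^{-V_C([m,m+d))/4},\tag{10}$$
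and the row sums of $C$ are at most $50/\varepsilon$. Moreover,
$$C_{m,m+d}=\operatorname{sech}^2(\varepsilon d/\sqrt2)+o_\sigma(1),\qquad2V_C([0,m))=(1+o_\sigma(1))\,4\sqrt2\,\varepsilon m+O(1).\tag{11}$$

*Proof.* Suppose that the leading $n\times n$ block is short-range. For $m+d\le n$ and $V=V_C([m,m+d))$, (8) gives $e^{-V}\le C_{m,m+d}\le e^{-V/4}$. Since $V\le\varepsilon^2d^2$, entries at distance less than $\ell$ are at least $1/e$. Each of the $\lfloor d/\ell\rfloor$ disjoint subintervals of length $\ell$ therefore contributes at least $1/e$ to $V$. This proves (10) on the next block. The row sums of that block are at most $2\ell/(1-e^{-1/(4e)})\le50/\varepsilon$, which closes the induction.

The function $\kappa(t)=\operatorname{sech}^2(t/\sqrt2)$ satisfies
$$-\log\kappa(t)=\int_0^t(t-s)\kappa(s)\,ds,\qquad\int_{\mathbb R}\kappa=2\sqrt2.$$
Let $e_d=\sup_m|C_{m,m+d}-\kappa(\varepsilon d)|$, and fix $T$. Comparing (8) with a Riemann sum for the first integral gives, for $\varepsilon d\le T$,
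$$e_d\le K_T\sigma+T\varepsilon\sum_{j<d}e_j,$$
where $K_T$ depends only on $T$. Grönwall's inequality gives $e_d\le K_Te^{T^2}\sigma$ in this range. By (10), $e_d=O(e^{-\varepsilon d/25})$ for all $d$. Hence $\sup_de_d$ and $\varepsilon\sum_de_d$ are both $o_\sigma(1)$. Summing over $[0,m)^2$ proves the second part of (11). ∎

**Lemma B.6 (Stability).** Let $\widetilde C$ be a correlation matrix on $\{0,\dots,n\}$ with nonnegative entries. Suppose that its leading $n\times n$ block is entrywise within $n^{-2}$ of $C$, and that $|\widetilde C-\mathcal T(\widetilde C)|\le\zeta$ entrywise on $\{0,\dots,n\}^2$. Then $|\widetilde C-C|=O(n\zeta)$ entrywise there.

*Proof.* Put $\Xi=\widetilde C-C$, $e_d=\max_m|\Xi_{m,m+d}|$ and $\Sigma_d=\varepsilon\sum_{j\le d}e_j$. Every $Q$ on the segment between the two leading blocks is short-range and has $|V_Q-V_C|\le1$. By (8) and (10), $\mathcal T(Q)_{m,m+d}=O(e^{-\varepsilon d/25})$.

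Fix $I=[m,m+d)$, and let $\beta(t)=2\cdot\mathbf 1_{[0,m)}+t\mathbf 1_I$ for $0\le t\le2$. The diagonal of $\Xi$ vanishes. By Gaussian interpolation, the derivative of $\psi(t)$ along the segment is therefore $\mathbb E_{\beta(t)}G_t$, where
$$G_t=\tfrac12\sum_{j,k}\Xi_{jk}\,\beta_j(t)\beta_k(t)f'(\xi_j)f'(\xi_k).$$
The partial derivatives of $G_t$ are $O(\sigma\varepsilon\Sigma_n)$. By Lemma B.4(c), replacing $\mathbb E_{\beta(t)}$ with $\mathbb E_{\beta(0)}$ costs $O(\sigma\varepsilon d\,\Sigma_n)$.

After this replacement we have a quadratic polynomial in $t$. Only its leading coefficient survives the second difference in (8). That coefficient involves only $j,k\in I$ and is $O(\varepsilon d\,\Sigma_{d-1})$. Integrating along the segment gives
$$e_d\le\zeta+O\big(\varepsilon d\,e^{-\varepsilon d/25}\big)(\Sigma_{d-1}+\sigma\Sigma_n).$$
Thus $\Sigma_d\le(1+\omega_d)\Sigma_{d-1}+\varepsilon\zeta+\sigma\omega_d\Sigma_n$, with $\sum_d\omega_d=O(1)$. Iterating gives $\Sigma_n=O(n\varepsilon\zeta+\sigma\Sigma_n)$. For small $\sigma$ this means $\Sigma_n=O(n\varepsilon\zeta)$, and hence $e_d=O(n\zeta)$. ∎

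The next lemma lets us pass from Gram matrices to the vectors $\theta_k$.

**Lemma B.7 (Nondegeneracy).** There is $\lambda_0(h,\sigma)>0$ such that every finite leading block of $C$ is at least $\lambda_0I$.

*Proof.* Here $u_j$ is defined with $Q=C$, and constants may depend on $h,\sigma$. For a finite sum $\phi=\sum_j\alpha_ju_j$, we must show $\mathbb E\phi^2\ge c\sum_j\alpha_j^2$.

*Reduction to peaks.* By (10), we can choose $\rho>0$ with $C_{jm}\le Ke^{-2\rho|j-m|}$. Call $m$ a *peak* if $|\alpha_j|\le|\alpha_m|e^{\rho|j-m|}$ for all $j$. For each $j$, any maximizer $m$ of $|\alpha_m|e^{-\rho|m-j|}$ is a peak, and $|\alpha_j|\le|\alpha_m|e^{-\rho|m-j|}$. Hence
$$\sum_j\alpha_j^2\le K\sum_{m\text{ peak}}\alpha_m^2.$$
The Gram matrix of the $u_m$ has norm at most $50/\varepsilon$, so $\sum_m(\mathbb E|\phi|u_m)^2\le K\,\mathbb E\phi^2$. It therefore suffices to prove $\mathbb E|\phi|u_m\ge c|\alpha_m|$ at every peak.

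Suppose this fails. Then there is a sequence of pairs $(\alpha,m)$ in which $m$ is a peak, $\alpha_m=1$, and $\tau:=\mathbb E|\phi|u_m\to0$.

*Choice of a sample point.* Let $\mathbb E^{(m)}$ denote expectation with density $u_m^2$. For $k\in\{m-1,m\}$ with $k\ge0$, let $b=(C_{ik})_i$ and
$$G_k(t)=\phi(\xi+tb)/u_m(\xi).$$
For $|t|\le1$, the shift by $tb$ changes $\log u_m$ by at most $4\varepsilon\|b\|_1\le200$. Its Cameron–Martin density is $e^{t\xi_k-t^2/2}$. For each fixed $B$ it follows that
$$\mathbb E^{(m)}\big[|G_k(t)|\,\mathbf 1_{|\xi_k|\le B}\big]\le K_B\tau .$$
Also $\mathbb E^{(m)}\xi_k^2\le K$ by Lemma B.4(a), and
$$\mathbb E^{(m)}\sum_j|\alpha_j|u_j/u_m=\sum_j|\alpha_j|C_{jm}\le K.$$
By Markov's inequality, for a large fixed $B$ we can choose sample points $\xi$ along the sequence such that, for both values of $k$,
$$|\xi_k|\le B,\qquad\sum_j|\alpha_j|\frac{u_j(\xi)}{u_m(\xi)}\le B,\qquad\int_{-1}^1|G_k|\to0 .$$

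*The nearest singularity.* The function $u_j$ contains the factor $F(\xi_k)$ exactly when $j>k$. Write accordingly
$$G_k(t)=P_k(t)+F(\xi_k+t)R_k(t),$$
where $P_k$ collects the terms with $j\le k$.

The function $F$ is holomorphic on $|\operatorname{Im}x|<\pi/\sigma$, and $F'(x)=h\sigma/(1+e^{-\sigma x})$ is bounded on every narrower strip. For $i\ne k$, (10) gives $b_i\le e^{-\varepsilon^2/4}$. On the wider strip
$$\Omega=\{|\operatorname{Im}t|<e^{\varepsilon^2/8}\pi/\sigma\},$$
each ratio $F(\xi_i+tb_i)/F(\xi_i)$ with $i\neq k$ is thus holomorphic and bounded in modulus by $1+K|t|b_i$. Consequently $|P_k|,|R_k|\le Be^{K|t|}$ on $\Omega$.

By Montel's theorem, along a subsequence $P_k\to P$ and $R_k\to R$ locally uniformly on $\Omega$, and $\xi_k\to x$. Then $P+F(x+\cdot)R=0$ on $[-1,1]$. If $R\not\equiv0$, then $-P/R$ is meromorphic on $\Omega$ and has derivative $h\sigma/(1+e^{-\sigma(x+t)})$. This derivative has a simple pole at $-x+i\pi/\sigma\in\Omega$, which is impossible for the derivative of a meromorphic function. Hence $R\equiv0$ and $P\equiv0$.

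Along a subsequence, then, $P_m(0)\to0$ and $P_{m-1}(0)\to0$, where $P_{-1}=0$. But $P_m(0)-P_{m-1}(0)=\alpha_m=1$. This is a contradiction. ∎

### B.4 The Sharp Transition

Let $\eta=\delta/10$ and $n_0=\lfloor(1-\eta)n_*\rfloor$. Fix $h$, and fix $\sigma$ small in terms of $\eta$. Then $\log D\le n_0\le K\log D$. Let $\vartheta_k$ be the rows of the Cholesky factor of $C$, and realize $u_m=u_m(g)$ through $\xi_k=\langle g,\vartheta_k\rangle$. Put $\pi_i=(y_i^0)^2$.

**Proposition B.8 (Coupling up to the transition).** With high probability, $\max_{k\le n_0}|\theta_k-\vartheta_k|\le D^{-c}$, and
$$(y_i^n)^2=(1+o(1))\,\pi_i\,u_n(g_i)^2\qquad\text{uniformly in }i\le D,\ n\le n_0 .$$

*Proof.* Set $\zeta=D^{-\eta^2/40}$ and $\rho=\zeta^{2/3}$. Let $z_m(\theta,g)=\sum_{k<m}f(\langle g,\theta_k\rangle)$ and $\nu_m=\|e^{z_m(\vartheta,\cdot)}\|_{L^2}$. For $m,m'\le n_0$, define
$$\Psi_{mm'}(\theta,g)=\frac{e^{z_m(\theta,g)+z_{m'}(\theta,g)}}{\nu_m\nu_{m'}},\qquad\widehat\Gamma(\theta)=\sum_i\pi_i\Psi(\theta,g_i),\qquad\Gamma(\theta)=\mathbb E_g\Psi(\theta,g).$$

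**Claim.** With high probability, $|\widehat\Gamma(\theta)-\Gamma(\theta)|\le4\zeta$ entrywise for all $\theta$ with $\max_k|\theta_k-\vartheta_k|\le\rho$.

Expand $\Psi_{mm'}$ to first order at $\vartheta$. The constant term is $u_mu_{m'}$. Each first-order coefficient is at most $2|g|u_mu_{m'}$ in absolute value. The remainder is bounded by
$$K\rho^2n_0^2|g|^2e^{2n_0\rho|g|}u_mu_{m'}.\tag{12}$$
Take $p=1+\eta/4$. By (9) and (11), for $m\le n_0$,
$$\mathbb Eu_m^4\le D^3,\qquad\mathbb Eu_m^{2p}\le KD^{p(p-1)(1-\eta/2)}\le KD^{(p-1)(1-\eta/4)}.$$
The event $|g|>\log D$ has probability smaller than every power of $1/D$. By Hölder's inequality and the fourth moment bound, the factors involving $|g|$ therefore cost only $D^{o(1)}$ in the following expectations.

Let $X$ be the constant term or a first-order coefficient. The von Bahr–Esseen inequality gives
$$\mathbb E\Big|\sum_i\pi_iX(g_i)-\mathbb EX\Big|^p\le K\big(\max_i\pi_i\big)^{p-1}\mathbb E|X|^p\le D^{-\eta^2/16+o(1)}.$$
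There are $D^{o(1)}$ such terms, and $\zeta^{-p}\le D^{\eta^2/20}$. With high probability they all deviate from their means by at most $\zeta$. The mean of (12) is at most $\zeta^{4/3}D^{o(1)}$, so with high probability its $\pi$-average is at most $\zeta$ for all $m,m'$. This proves the claim. The same expansion gives $\Gamma_{mm}(\theta)=1+o(1)$.

On the event of the claim, we prove $|\theta_n-\vartheta_n|\le\rho$ by induction. We have $\theta_0=\vartheta_0$. Assume the bound for indices below $n$, and let $\widetilde C$ be the Gram matrix of $y^0,\dots,y^n$. By (3),
$$\widetilde C_{mm'}=\frac{\widehat\Gamma_{mm'}}{(\widehat\Gamma_{mm}\widehat\Gamma_{m'm'})^{1/2}},\qquad\mathcal T(\widetilde C)_{mm'}=\frac{\Gamma_{mm'}}{(\Gamma_{mm}\Gamma_{m'm'})^{1/2}},$$
and the right sides involve only $\theta_0,\dots,\theta_{n-1}$. They differ by $O(\zeta)$. Lemma B.6 gives $|\widetilde C-C|=O(n\zeta)$ entrywise.

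By Lemma B.7, the segment joining these two blocks stays above $\lambda_0I/2$. For a Cholesky factorization $Q=\Lambda\Lambda^\top$, differentiation gives
$$\|d\Lambda\|_F\le\|\Lambda\|\,\|\Lambda^{-1}\|^2\,\|dQ\|_F.$$
The $\theta_k$ are the rows of the Cholesky factor of $\widetilde C$. Hence $|\theta_n-\vartheta_n|\le Kn^2\zeta\le\rho$, which closes the induction.

Finally, (4) gives $z_n(\theta,g_i)-z_n(\vartheta,g_i)=o(1)$ uniformly in $i$ and $n$. Together with $\widehat\Gamma_{nn}=1+o(1)$, this proves the second assertion. ∎

**Proof of Theorem 3.3.** Part (ii) follows from Proposition B.8 and (11). We prove (i).

*Depths $n\le n_0$.* Take $p=1\pm\eta$. In both cases $\sum_i\pi_i^p\le D^{1-p+o(1)}$. By Proposition B.8, Markov's inequality and (9), with high probability, for all $n\le n_0$,
$$\log\sum_i|y_i^n|^{2p}\le(1-p)\Big[\log D-2p(1+O(\sigma))V_C([0,n))\Big]+o(\log D).$$
The Rényi entropy $\frac1{1-p}\log\sum_i|y_i|^{2p}$ is at most $H(y)$ for $p>1$, and at least $H(y)$ for $p<1$. By (11),
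$$2V_C([0,n))=(1+o_\sigma(1))\frac n{n_*}\log D+O(1).$$
Thus $H(y^n)/\log D$ is within $2\eta$ of $1-n/n_*$.

*Depths $n_0<n\le D^{\delta/3}$.* Let $\mathcal P$ consist of the admissible tuples with $h_k=h$ whose first $n_0$ vectors have a short-range Gram matrix and a sum $v$ satisfying
$$2\varepsilon^2|v|^2\ge(1-2\eta)\log D.$$
On the event of Proposition B.8, the tuple of the trajectory lies in $\mathcal P$ for every such $n$, by Lemma B.5.

Fix a tuple in $\mathcal P$, and put $\hat v=v/|v|$. The linear map $g\mapsto\xi=(\langle g,\theta_k\rangle)_{k<n_0}$ has norm at most $\sqrt{60/\varepsilon}$, and $n_0\le\log D/\varepsilon$. For a large absolute constant $K_0$, the event
$$E=\Big\{|\xi|\le K_0\sqrt{\log D/\varepsilon},\ \ \langle g,\hat v\rangle\le\sqrt{2(1-8\eta)\log D}\Big\}$$
therefore has $\mathbb P(E^c)\le2D^{8\eta-1}$.

Take $g\in E$ and $t\in[0,1]$, and differentiate at $g+t\hat v$. The terms with $k\ge n_0$ contribute nonnegatively, because $\langle v,\theta_k\rangle\ge0$. For $k<n_0$ we have $\langle v,\theta_k\rangle\le60/\varepsilon$. By (7),
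$$\partial_vZ_\Theta\ge\sum_{k<n_0}f'(\xi_k)\langle v,\theta_k\rangle\ge\varepsilon|v|^2-240\,\sigma\sqrt{n_0}\,|\xi|\ge(1-O(\sigma))\,\varepsilon|v|^2 .$$
Hence $\partial_{\hat v}Z_\Theta\ge(1-2\eta)\sqrt{(\log D)/2}=:1/s$. For the shift $s\hat v$, the exponent in (6) is at most
$$\frac{2\sqrt{1-8\eta}}{1-2\eta}+o(1)\le2-2\eta .$$
So (5) holds with $\lambda=2-2\eta$ and $b=2D^{8\eta-1}$. Apply Lemma B.2 with $\lambda'=2-\eta$ and sum the failure probabilities over $n$. With high probability, for all $n$ in this range,
$$H(y^n)\le\log(n^2\log n+2D^{8\eta})+K\le\delta\log D .$$
Since $0\le(1-n/n_*)_+\le\eta$ here, this completes the proof. ∎

### B.5 Condensation is Not Convergence

**Proof of Theorem 3.4.** (i) By sign preservation, the limit must be $s_je_j$. If $s_jW_{ij}>s_jW_{jj}$ for some $i$, then by (2) the positive ratio $|y_i^n/y_j^n|$ is eventually increasing and cannot tend to zero. So $j$ is absorbing. Each channel is absorbing with probability $1/D$, and these events are independent because they concern different columns. This is the familiar count of pure equilibria in a random game; compare [GGN68].

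(ii) Apply Lemma B.1 with $m=\lfloor D^{1-\delta}\rfloor+1$, and put $\rho=D^{-\delta/4}$. Let $\tau_j$ be the first $k<m$ with $\sum_{i\le k}(q_i)_j^2>\rho$, and set $\tau_j=m$ if there is none. If $(y_j^n)^2>\rho$ for some $n<m$, then $\tau_j<m$. At most $m/\rho$ channels have $\tau_j<m$.

Consider
$$M_j=\sum_{k<\tau_j}(q_k)_j\,(Wq_k)_j .$$
The coefficients $(q_k)_j\mathbf 1_{k<\tau_j}$ are predictable, and their squares sum to at most $\rho$. Therefore $\mathbb P(|M_j|>1)\le2e^{-1/(2\rho)}$.

For $k<m$, the event $\{\tau_j=k\}$ lies in $\mathcal F_{k-1}$. On it, $W_{jj}-M_j$ is conditionally centered Gaussian with variance at most one. The expected number of channels with $\tau_j<m$ and $|W_{jj}-M_j|>\sqrt{(2-\delta)\log D}$ is thus at most $2(m/\rho)D^{-1+\delta/2}=o(1)$.

With high probability, every channel with $\tau_j<m$ therefore has $|W_{jj}|\le1+\sqrt{(2-\delta)\log D}$. On the other hand, $\max_is_jW_{ij}\ge\sqrt{(2-\delta/2)\log D}$ for all $j$, except with probability $D\exp(-D^{\delta/4-o(1)})$. No channel with $\tau_j<m$ is then absorbing. ∎

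### B.6 All Other Tokens Condense with the First Token

**Proof of Theorem 3.5.** We may assume $\gamma,\eta\le1/2$. The hypotheses imply $1/\varepsilon\gg\sqrt N\gg(\log D)^{3/2}$.

(i) Apply Lemma B.1 to all the vectors $x_l^n$ with $n<N$, ordered by layer. As in (4), with high probability
$$|\Delta_d(x_l^n)-\log2|\le4\sigma\sqrt{LN}=o(1)\qquad\text{for all }d,\ l\text{ and }n<N.$$
Let $T_0$ be the map (1) with every step size equal to $\log2$. Before normalization, its $l$-th vector has inner product at least one with $x_l$. So $T_0$ has a Lipschitz constant independent of $D$, and each true step differs from a step of $T_0$ by $o(1)$.

Suppose all pairwise inner products are at least $\gamma$. Then $T_0$ fixes $x_1$ and sends $x_l$ to $\mathcal N(\sum_{j\le l}w_jx_j)$, where $w_j\ge0$, $\sum_jw_j=1$ and $w_1\ge c$. These convex combinations have norm at most one. Hence pairwise inner products stay at least $\gamma$, and $1-\min_l\langle x_l,x_1\rangle$ contracts by a factor $1-c$. Choose $n_1$ so that, after $n_1$ or more steps of $T_0$, all tokens are within $\eta/2$ of the first.

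Over $2n_1$ steps, the true trajectory differs from that of $T_0$ by $o(1)$. This proves (i) on $[n_1,2n_1]$. At depth $n_1$ all inner products are at least $1/2\ge\gamma$, so the argument can be restarted there and repeated up to depth $N$.

(ii) Consider admissible tuples with $n\le N$, $h_k=h$ and $\varepsilon|v|\ge8\sqrt{\log D}$, where $v=\sum_{k<n}\theta_k$. They have $n\ge|v|\ge\log D$. By (7), $f'(x)\ge\varepsilon/2$ for $|x|\le5\sqrt N$. Use (6) with the shift $2v/(\varepsilon|v|^2)$ and the event
$$\{|g|\le4\sqrt N,\ \langle g,v\rangle\le|v|\sqrt{2\log D}\}.$$
This gives (5) with $\lambda=1/2$ and $b=2/D$.

Call layer $n\le N$ *diffuse* if $\operatorname{Tail}_{N^3}(y^n)>\eta$. By Lemma B.2 with $\lambda'=1$, with high probability every diffuse layer satisfies
$$\Big|\sum_{k<n}y^k\Big|^2\le64\,\varepsilon^{-2}\log D.\tag{13}$$

We next show that nearby diffuse layers are correlated. Regard the $g_i$ as vectors in $\mathbb R^N$. Every matrix formed from $N$ of them has norm at most $4\sqrt{N\log D}$, except with probability $D^Ne^{-2N\log D}$. At each layer $k<N$, fewer than $N$ channels then have $|(Wy^k)_i|>4\sqrt{\log D}$. Let $I$ be the union of these sets, so $|I|\le N^2$.

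Put $\ell=\lfloor(32\varepsilon\sqrt{\log D})^{-1}\rfloor$, which lies in $[1,N]$. For $i\notin I$, the sum of $|f((Wy^k)_i)-f(0)|$ over $\ell$ layers is at most $1/2$. If $|m-n|\le\ell$, the restrictions of $y^m$ and $y^n$ to $I^c$ therefore have cosine at least $1/e$. If both layers are diffuse, both restrictions have squared norm above $\eta$. By sign preservation, $\langle y^m,y^n\rangle\ge\eta/e$.

Let $n$ be the last diffuse layer, if there is one, and let $B$ count the earlier diffuse layers. Split $[0,N)$ into at most $2N/\ell$ intervals of length at most $\ell$. All inner products are nonnegative, so Cauchy–Schwarz gives
$$\Big|\sum_{k<n}y^k\Big|^2\ge\frac\eta e\cdot\frac{B^2\ell}{2N}.$$
Together with (13), this yields
$$\Big(\frac BN\Big)^2\le\frac{K(\log D)^{3/2}}{\eta\,\varepsilon N}\to0 .$$
At each layer $n\ge n_1$ that is not diffuse, part (i) shows that every token has norm at most $\sqrt\eta+\eta$ outside the $N^3$ largest channels of $y^n$. Applying this with $\eta/4$ in place of $\eta$ proves (ii). ∎
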